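\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Tcal}{\hat\Theta^{(\mathrm{cal})}}
\newcommand{\Thyb}{\hat\Theta^{(\mathrm{hyb})}}
\newcommand{\Tplug}{\hat\Theta^{(\mathrm{plug})}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\title{ETA Prediction without a Route}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

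\begin{abstract}
Ride-sharing and delivery platforms often have to quote a travel time from an origin and a destination, before the driver has chosen a route. Yan, Johndrow, Woodard and Sun showed that segment-based methods are nearly optimal on grids when the route is given, and left the case of an unknown route open. We analyze that case on arbitrary road networks, in the additive segment model with bounded error covariance, when the routes and segment times of past trips are recorded. If drivers take routes that are fastest on average and the data cover those routes well, then not knowing the route costs nothing to first order: calibrating the segment weights against past routes, in polynomial time, attains the known-route minimax risk with the same leading constant. The past routes are indispensable. A shortest path under the usual segment estimates loses a factor of order $p$ on a $p\times p$ grid with tied routes, and on some networks with $m$ segments every method that sees only segment-level data loses a factor of order $m/\log m$ in the worst case. When drivers choose arbitrarily among routes within a fixed delay of the fastest, we find the worst-case minimax rate under the same coverage condition. It is attained by a hybrid of segment-based and route-based prediction.
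\end{abstract}

\section{Introduction}\label{sec:intro}

A navigation service usually knows the route whose duration it must predict. A ride-sharing or delivery platform often does not. It has to price a trip, match a driver and announce an estimated time of arrival (ETA) from the endpoints alone, and the driver then decides which roads to take \citep{hu2022}.

Two families of methods compete for this task. \emph{Segment-based} methods learn a time for each piece of road and add these times along a route \citep{derrow2021}. If no route is given, they take a shortest path under the learned times. \emph{Route-based} methods learn from the total durations of past trips with similar endpoints \citep{wang2016}; see \citet{lin2023} for an empirical comparison when the route is not given. \citet{yan2021} gave the first theoretical comparison of the two families. For a given route, they showed that simple segment-based estimators have risk $\mathcal O(m/N)$, where $m$ is the number of segments and $N$ the number of past trips. In a Gaussian model on a grid they showed that this is optimal up to a logarithmic factor. Their paper ends by asking whether the advantage survives when the route is unknown.

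There are two reasons to doubt it. First, a route-based method averages over the drivers' choices automatically, whereas a segment-based method would seem to need a route distribution for every origin-destination pair. Second, a shortest path under noisy weights favors the segments whose times were underestimated. This is the optimizer's curse \citep{smith2006}, and it makes errors add along the path instead of cancelling. Estimating an optimal value from noisy costs alone can be much harder than estimating a linear function of those costs \citep{lepski1999,cai2011}; see also \citet{yang2026} on value estimation in linear stochastic optimization.

The idea that observed routes carry information about segment costs is the basis of inverse optimization \citep{burton1992,ratliff2006,barmann2017}. Recent work has greatly improved the regret bounds for its online version \citep{cai2026,sakaue2026}. These bounds concern the quality of a recommended action. They do not concern its duration, which choices alone cannot identify. \citet{bertsimas2019} fit segment times so that shortest paths reproduce observed trip durations, and \citet{matsypura2026} bound the suboptimality of a shortest path under estimated weights. To our knowledge, no earlier work determines the accuracy with which travel time can be predicted without a route. We now summarize our framework and results.

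\vspace{1mm}
\noindent\textbf{Framework.} We keep the additive model of \citet{yan2021}. Each past trip records its route and its time on every segment, and the errors within a trip have covariance at most $\sigma^2I$. For a new trip we see only a query, consisting of the endpoints and of covariates such as time of day. The network and the distribution of queries are arbitrary. Our main behavioral assumption is the first principle of \citet{wardrop1952}: every route in use has the least mean travel time, and ties may be split in any way. We also treat logit choice, and arbitrary choice among routes that are slower than the fastest by at most $B$.

\vspace{1mm}
\noindent\textbf{Analysis and Results.} We begin with a Gaussian prior and Gaussian errors. If drivers take fastest routes, the optimal risk without the route is at most the known-route risk formula of \citet{yan2021}, averaged over the routes driven. This holds for every network and every sample size. Logit choice among $J$ routes, with a known scale, costs a factor $\mathcal O(\log^2J)$ (Theorem~\ref{thm:bayes}).

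Our main result needs no prior and no normality. We start from the segment averages and make one pass over a further set of past routes. Each step keeps the estimated time of the driven route near its segment-based estimate, and removes apparent shortcuts that the driver declined. The output is one weight per segment, and a prediction is a constrained shortest path computation. Theorem~\ref{thm:oracle} compares its risk with the known-route risk on any network. Under Wardrop's principle and a coverage condition on $N$, the risk is at most
\[
(1+o(1))\,\frac{\sigma^2m_0}{N},
\]
where $m_0\le m$ is the number of segments in use (Theorem~\ref{thm:main}). Even a predictor that is told the route cannot improve the leading constant in the minimax sense (Proposition~\ref{prop:lower}). With $K$ possible queries and arbitrary detours of at most $B$, the minimax rate over well-covered networks becomes $\sigma^2m/N+B^2\min\{1,K/N\}$ (Theorem~\ref{thm:minimax}).

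We then show that the calibration is needed. On the uniform-demand grid of \citet{yan2021} with equal mean segment times, the usual shortest path prediction has risk of order at least $p^3/N$, against $p^2/N$ after calibration (Theorem~\ref{thm:grid}). On another network, every predictor that discards the linkage between segments of the same trip loses a factor of order $m/\log m$ in the worst case, and is beaten by a plain route-based average (Theorem~\ref{thm:segonly}). Finally, the coverage condition cannot be weakened by more than logarithmic factors (Proposition~\ref{prop:coverage}).

\vspace{1mm}
Thus, for drivers who take fastest routes, a segment-level \emph{model} remains optimal when the route is unknown, but segment-level \emph{data} no longer suffice to fit it. Section~\ref{sec:finite} presents the model and the finite sample results. Section~\ref{sec:asymptotic} derives rates and lower bounds, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix. Throughout, $c$ and $C$ are positive universal constants whose values may change between occurrences.

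\section{Model and Finite Sample Analysis}\label{sec:finite}

The road network is a directed graph with segment set $\cS$, and $m=|\cS|$. A route $y$ is a simple path, with indicator vector $e_y\in\{0,1\}^{\cS}$. A \emph{query} $X$ specifies an origin, a destination, a nonempty set $\cY(X)$ of admissible routes between them, and known offsets $h(X)\in\R^{\cS}$. The offsets represent the effect of covariates. Unless stated otherwise, all routes between the endpoints are admissible.

\subsection{Generative Process}

Let $\theta\in\R^{\cS}$ be the unknown segment effects. Trip $i$ has a query $X_i$ and a route $Y_i\in\cY(X_i)$.

\begin{assumption}\label{as:model}
The trips are independent and identically distributed. The time of trip $i$ on segment $s\in Y_i$ is $\theta_s+h_s(X_i)+\varepsilon_{i,s}$. Given $(X_i,Y_i)$, the errors of the trip have mean zero and covariance matrix $\Sigma_i\preceq\sigma^2I$.
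\end{assumption}

The covariance bound follows from the bounded row sums assumed in the asymptotic analysis of \citet{yan2021}, and it permits correlations of either sign. We observe $N$ trips in full. For a new trip $(X,Y)$ we observe only $X$. Define the mean time of a route and the prediction target by
\[
t(X,y)=(\theta+h(X))^\top e_y,\qquad \Theta(X)=\E[\,t(X,Y)\mid X\,].
\]
The risk of a predictor $\hat\Theta$ is
\[
R(\hat\Theta)=\E\big[(\hat\Theta(X)-\Theta(X))^2\big],
\]
where the expectation covers the past trips and the new query. It differs from the mean squared error for the realized duration by a term that does not depend on $\hat\Theta$.

\begin{definition}[\textsc{Route Choice}]
The \emph{detour} of a trip is $\Delta=t(X,Y)-\min_{y\in\cY(X)}t(X,y)$. Route choice is \emph{Wardrop} if $\Delta=0$ almost surely, and \emph{$B$-rational} if $\Delta\le B$ almost surely.
\end{definition}

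The second notion is the bounded rationality of \citet{mahmassani1987}. Neither notion restricts how drivers divide among the permitted routes. We write $q_s=\Prob[s\in Y]$ for the \emph{load} of segment $s$, and $m_0$ for the number of segments with $q_s>0$. We assume $m_0\ge1$.

\subsection{Travel Time Predictors}

The standard segment-based answer to a query is the \emph{plug-in} prediction $\min_y(\tilde\theta+h(X))^\top e_y$, where $\tilde\theta$ estimates $\theta$. A small network shows what goes wrong with it.

\begin{example}[\textsc{A Chain of Diamonds}]\label{ex:chain}
Take vertices $v_0,\dots,v_\ell$, and join $v_{j-1}$ to $v_j$ by two arms of two segments each, so that $m=4\ell$. Suppose that all segments have the same mean and that errors are independent $\mathcal N(0,\sigma^2)$. Let $N$ trips go from $v_0$ to $v_\ell$, with half of them on each arm of each diamond. The sum of the segment averages along a given route has variance $4\ell\sigma^2/N$. The average of the trip durations has variance $2\ell\sigma^2/N$. The plug-in prediction picks the arm that looks faster in each diamond, and underestimates by $2\sigma/\sqrt{\pi N}$ per diamond on average. Its squared bias is $4\ell^2\sigma^2/(\pi N)$, which is larger by a factor of order $\ell$.
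\end{example}

Ties are natural here, because in a congested equilibrium all routes used by one origin-destination pair have the same mean time. The example also suggests a remedy. Drivers use both arms, and this shows that neither arm is a shortcut.

\subsubsection{The Optimal Predictor under Normality Assumptions}

We first show that the remedy works in a Gaussian model. Let $P_i$ be the matrix that restricts a vector in $\R^{\cS}$ to the segments of $Y_i$, and put
\[
Q=\tau^{-2}I+\sum_{i=1}^NP_i^\top\Sigma_i^{-1}P_i .
\]
When routes are exogenous and the $\theta_s$ are independent $\mathcal N(\mu,\tau^2)$, the optimal risk for a given route $y$ is the posterior variance $e_y^\top Q^{-1}e_y$. This is the quantity computed in Theorem~1 of \citet{yan2021}.

\begin{theorem}[\textsc{Optimal Predictor}]\label{thm:bayes}
Let the $\theta_s$ be independent $\mathcal N(\mu,\tau^2)$, possibly conditioned on $\theta$ lying in a convex set with nonempty interior. Given $\theta$, let Assumption~\ref{as:model} hold with Gaussian errors. Suppose that the covariances are known and positive definite, and that neither they nor the distribution of queries depend on $\theta$. Consider two cases:
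\begin{enumerate}
\item Route choice is Wardrop. Put $\kappa=1$.
\item Each query has at most $J$ admissible routes, and route $y$ is chosen with probability proportional to $\exp(-\beta t(X,y))$ for a known $\beta\ge0$. Put $\kappa=2+(1+\log J)^2$.
\end{enumerate}
In either case the posterior mean $\hat\Theta^*$ of $\Theta(X)$ satisfies, with expectations also taken over the prior,
\[
R(\hat\Theta^*)\le\kappa\,\E\big[e_Y^\top Q^{-1}e_Y\big]\le\kappa\,\max\{\sigma^2,\tau^2\}\,\frac m{N+1}.
\]
\end{theorem}

The number of origin-destination pairs does not appear in the bound. The proof uses the fact that each observed route multiplies the posterior by a log-concave factor, so that the inequality of \citet{brascamp1976} applies. The predictor $\hat\Theta^*$ requires a correct prior, known covariances and an $m$-dimensional integral. We next remove all three requirements.

\subsubsection{A Calibrated Segment-Based Predictor}

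From now on $\theta$ is fixed and we impose the following.

\begin{assumption}\label{as:range}
We have $\theta\ge0$ and $h(X)\ge0$, and $t(X,Y)\le\bar T$ almost surely for a known $\bar T$.
\end{assumption}

Divide the data into a first batch of $N_1$ trips and a calibration batch of $n$ trips. Let $N_s$ count the traversals of $s$ in the first batch. Let $\hat\theta_s$ be the average of their times after subtracting the offsets, with $\hat\theta_s=0$ if $N_s=0$. The \emph{leverage} of $x\in[0,1]^{\cS}$ is
\[
\lambda(x)=\sum_{s:\,x_s>0}\frac{x_s}{N_s}\in[0,\infty].
\]
Given a threshold $\Lambda\in(0,\infty)$, call a route $y$ \emph{covered} if $\lambda(e_y)\le\Lambda$. For weights $w\ge0$ define
\begin{equation}\label{eq:F}
F_w(X)=\min\big\{(w+h(X))^\top x:\ x\in\mathrm{conv}\{e_y:y\in\cY(X)\},\ \lambda(x)\le\Lambda\big\},
\end{equation}
with $\min\emptyset=\infty$. When all routes are admissible, this is a minimum cost unit flow problem with one linear side constraint. Indeed, deleting a cycle from a flow increases neither its cost nor its leverage. So \eqref{eq:F} is solvable in polynomial time, as it also is when $\cY(X)$ is listed explicitly.

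\begin{definition}[\textsc{Calibrated Predictor}]\label{def:cal}
Fix $\Lambda>0$ and $M\ge1$, and let $w_1=\max\{\hat\theta,0\}$ coordinatewise. Denote the calibration trips by $(X_i,Y_i)$, $i=1,\dots,n$. If $Y_i$ is not covered, set $w_{i+1}=w_i$. Otherwise let $x_i$ attain $F_{w_i}(X_i)$, and put
\[
r_i=(w_i-\hat\theta)^\top e_{Y_i},\qquad
\gamma_i=(w_i+h(X_i))^\top(e_{Y_i}-x_i),\qquad
g_i=r_ie_{Y_i}+M\gamma_i(e_{Y_i}-x_i).
\]
For each $s$ with $N_s>0$ set
\[
w_{i+1,s}=\max\Big\{w_{i,s}-\frac{g_{i,s}}{4M\Lambda N_s},\,0\Big\},
\]
and leave the other coordinates unchanged. With $\bar w=\frac1n\sum_{i=1}^nw_i$, the calibrated predictor is
\[
\Tcal(X)=\min\{F_{\bar w}(X),\bar T\}.
\]
\end{definition}

The first part of $g_i$ is a least mean squares step that ties the driven route to its segment-based estimate. In the second part, $\gamma_i\ge0$ is the saving that the current weights promise over the route actually driven. This part makes the driven route faster and the apparent shortcut slower. Its direction is the one used in online inverse optimization \citep{ratliff2006,barmann2017}. Our analysis extends the energy argument for least mean squares \citep{cesa1996,hassibi1996} to the combined step.

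To state the guarantee, let
\[
R_0=\E\big[((\hat\theta-\theta)^\top e_Y)^2\,\1\{Y\text{ covered}\}\big],\qquad
\rho=\Prob[Y\text{ not covered}],\qquad D^2=\E[\Delta^2].
\]
Thus $R_0$ is the risk, on covered trips, of the segment-based estimator that \emph{is} told the route.

\begin{theorem}[\textsc{Comparison with the Known-Route Risk}]\label{thm:oracle}
Under Assumptions~\ref{as:model} and~\ref{as:range}, for every network and every route choice behavior,
\[
R(\Tcal)\le\left[\sqrt{\Big(1+\frac1M\Big)R_0+(M+1)\Big(D^2+\frac{4\Lambda\sigma^2m_0}n\Big)}+D\right]^2+\bar T^2\rho .
\]
In particular, under Wardrop route choice,
\begin{equation}\label{eq:wardrop}
R(\Tcal)\le\Big(1+\frac1M\Big)R_0+4(M+1)\Lambda\,\frac{\sigma^2m_0}n+\bar T^2\rho .
\end{equation}
\end{theorem}

The coefficient of $R_0$ can be brought arbitrarily close to one. The cost of calibration carries the factor $\Lambda$, which can be taken small once the routes in use are well observed. No route distribution is estimated at any stage.

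\begin{remark}
The proof uses the errors only through the bound $\E\sum_sN_s(\hat\theta_s-\theta_s)^2\le\sigma^2m_0$. Hence Theorem~\ref{thm:oracle} holds under arbitrary correlation within trips, provided each error has variance at most $\sigma^2$. It also holds for any other estimator $\hat\theta$ computed from the first batch, with this expectation in place of $\sigma^2m_0$.
\end{remark}

When detours are large, it pays to remember what drivers did on the same query.

\begin{definition}[\textsc{Hybrid Predictor}]\label{def:hyb}
Take three batches of $n=\lfloor N/3\rfloor$ trips, and compute $\hat\theta$ and the counts $N_s$ from the first. If $X$ occurs in the second batch, let $\Thyb(X)$ be the average of $(\hat\theta+h(X))^\top e_{Y_i}$ over the trips of that batch with $X_i=X$, each term being clipped to $[0,\bar T]$. Otherwise use Definition~\ref{def:cal} with $M=\Lambda=1$, calibrating on the third batch and setting $w_{i+1}=w_i$ whenever $X_i$ occurs in the second batch.
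\end{definition}

\section{Asymptotic Analysis}\label{sec:asymptotic}

The network may now grow with $N$. A single quantity controls the sample size that we need.

\begin{definition}[\textsc{Coverage Index}]
A number $\Gamma$ is a \emph{coverage index} if $\sum_{s\in Y}1/q_s\le\Gamma$ almost surely.
\end{definition}

The mean of this sum is exactly $m_0$. So the least coverage index is comparable to $m_0$ unless some routes in use run along unusually quiet roads. On the grid below it is $\mathcal O(m\log m)$. We can now state the main result.

\begin{theorem}[\textsc{No First-Order Cost of an Unknown Route}]\label{thm:main}
Suppose that Assumptions~\ref{as:model} and~\ref{as:range} hold, that route choice is Wardrop, and that $\Gamma$ is a coverage index. Put $z=N/\Gamma$, and use
\[
n=\lceil Nz^{-1/3}\rceil,\qquad N_1=N-n,\qquad M=z^{1/3},\qquad\Lambda=2\Gamma/N_1 .
\]
If $z\ge C\log(2+\bar T/\sigma)$, then
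\[
R(\Tcal)\le\big(1+Cz^{-1/3}\big)\frac{\sigma^2m_0}N .
\]
\end{theorem}

The constants are the same for all networks, demands and ways of splitting ties. No gap between the best and the second best route is required. The next result shows that the leading constant is the minimax constant for a known route.

\begin{proposition}\label{prop:lower}
Fix a network and a distribution of queries. Suppose that each query has a route $y(X)$ that is fastest for every $\theta$ in a box $\theta^0+[-b,b]^{\cS}\subset[0,\infty)^{\cS}$, and that drivers take this route. Let the errors be independent $\mathcal N(0,\sigma^2)$, and let $\Gamma$ be a coverage index. Every predictor, even one that is told the route, has worst-case risk over the box at least
\[
\sum_{s:\,q_s>0}\frac{\sigma^2}{N+\pi^2\sigma^2/(b^2q_s)}\ \ge\ \frac{\sigma^2m_0}{N+\pi^2\sigma^2\Gamma/b^2}.
\]
\end{proposition}

Such a box exists around any $\theta^0>0$ at which finitely many queries have unique fastest routes. The bound is $(1-o(1))\sigma^2m_0/N$ whenever $N/\Gamma\to\infty$ and $b/\sigma$ stays bounded below.

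We turn to drivers who do not optimize exactly. Fix $\sigma,\bar T$ and $\Gamma$. Let $\mathcal C(m,K,B)$ be the class of instances that satisfy Assumptions~\ref{as:model} and~\ref{as:range} and have coverage index $\Gamma$, at most $m$ segments, at most $K$ possible queries, and $B$-rational route choice. A predictor is given the network of the instance.

\begin{theorem}[\textsc{Minimax Rate under Bounded Rationality}]\label{thm:minimax}
If $N\ge C\,\Gamma\log(2+\bar T/\sigma)$, then
\[
\sup_{\mathcal C(m,K,B)}R(\Thyb)\le C\Big(\frac{\sigma^2m}N+B^2\min\Big\{1,\frac KN\Big\}\Big).
\]
Conversely, if $2\sqrt K+3\le m$, $\Gamma\ge2m$ and $\bar T\ge B+2m\sigma$, then every predictor satisfies
\[
\sup_{\mathcal C(m,K,B)}R(\hat\Theta)\ge c\Big(\frac{\sigma^2m}N+B^2\min\Big\{1,\frac KN\Big\}\Big).
\]
\end{theorem}

The hybrid predictor uses none of $\sigma$, $B$, $K$ and $\Gamma$. The two terms separate the roles of the two architectures. Noise in travel times is paid for once per segment. Only the detours are paid for once per origin-destination pair.

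\subsection{Grid Networks}

We take the grid model of \citet{yan2021} with uniform demand. The vertex set is $\{0,\dots,p\}^2$, and neighbors are joined in both directions, so $m=4p(p+1)$. The origin and destination are independent and uniform. The driver picks uniformly among the routes of minimum length with at most one turn. Let $h=0$ and $\theta_s=\mu>0$ for all $s$, which makes this behavior Wardrop. Let the errors be independent $\mathcal N(0,\sigma^2)$, with $\mu$ and $\sigma$ fixed.

We compare calibration with the plug-in prediction $\Tplug(X)=\min_y\tilde\theta^\top e_y$ built on the shrinkage estimates of \citet{yan2021},
\[
\tilde\theta_s=(1-\phi_s(N_s))\mu+\phi_s(N_s)\hat\theta_s,\qquad\phi_s(0)=0 .
\]
For this predictor, $N_s$ and $\hat\theta_s$ are computed from all $N$ trips.

\begin{theorem}\label{thm:grid}
In this model suppose that $N/(p^2\log^2p)\to\infty$ as $p\to\infty$, and that $\phi_s(k)\ge1/2$ for all $s$ and all $k$ above a fixed constant. With $\bar T=2p\mu$ and $\Gamma=4(p+1)^2\sum_{j=1}^p1/j$, the predictor of Theorem~\ref{thm:main} satisfies
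\[
R(\Tcal)\le(4+o(1))\frac{\sigma^2p^2}N,\qquad\text{whereas}\qquad R(\Tplug)\ge c\,\frac{\sigma^2p^3}N\quad\text{for large }p .
\]
\end{theorem}

If $N$ lies well between $p^2\log^2p$ and $p^3$, the calibrated risk tends to zero and the plug-in risk tends to infinity. In this range almost every queried origin-destination pair is absent from the data.

\subsection{Limits of Segment-Level Data}

One might hope to repair the plug-in prediction by a bias correction computed from segment statistics. This cannot work in general.

\begin{definition}[\textsc{Segment-Only Predictor}]
A predictor is \emph{segment-only} if it depends on the past trips only through the list of times recorded on each segment, including the lengths of these lists.
\end{definition}

This class contains every function of the segment counts and averages. On the chain of Example~\ref{ex:chain}, call $(v_0,v_\ell)$ the \emph{long} query. Call the pair of endpoints of a segment a \emph{local} query; it has exactly one route. Let $\mathcal D_\ell$ consist of the Wardrop instances on these $m+1$ queries with $h=0$, $\theta\in[0,2\sigma]^{\cS}$ and independent $\mathcal N(0,\sigma^2)$ errors, in which the long query has probability $1/m$ and all loads lie in $[1/m,2/m]$.

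\begin{theorem}\label{thm:segonly}
Fix $\ell\ge C$ and let $m=4\ell$. Every sequence of segment-only predictors satisfies
\[
\liminf_{N\to\infty}\ N\sup_{\mathcal D_\ell}R(\hat\Theta)\ge c\,\frac{\sigma^2m^2}{\log m}.
\]
The corresponding upper limit is at most $\sigma^2m$ for the calibrated predictor. It is at most $4\sigma^2m$ for the route-based predictor that averages past durations with the same query.
\end{theorem}

So without a route, the ordering found by \citet{yan2021} can be reversed, even if the segment-based method is allowed arbitrary post-processing. Our last result concerns coverage. Take $G$ disjoint copies of the chain, so that $m=4\ell G$. Give each long query probability $1/N$, and divide the remaining probability equally among the local queries. Let $\mathcal E$ be the class of Wardrop instances with this demand, $h=0$, $\theta\in[0,2\sigma]^{\cS}$ and independent $\mathcal N(0,\sigma^2)$ errors.

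\begin{proposition}\label{prop:coverage}
Let $\ell\ge C$ and $N\ge Cm\log m$. Then $\Gamma=4\ell m$ is a coverage index on $\mathcal E$, and it is within a factor four of the least one. The minimax risk over $\mathcal E$ is at most $C\sigma^2m/N$ when the route is given. When it is not given,
\[
\frac c{\log\ell}\cdot\frac\Gamma N\cdot\frac{\sigma^2m}N\ \le\ \inf_{\hat\Theta}\sup_{\mathcal E}R(\hat\Theta)\ \le\ C\Big(1+\frac\Gamma N\Big)\frac{\sigma^2m}N .
\]
\end{proposition}

Hence a guarantee that is uniform over $\theta$ can fail once $N$ falls below $\Gamma/\log\ell$, even though every segment has been observed many times. The factor $\Lambda$ in \eqref{eq:wardrop} is then sharp up to a logarithm.

\section{Concluding Remarks}\label{sec:conclusion}

An unknown route creates a selection problem, because the route that looks fastest is usually one whose time has been underestimated. When drivers take fastest routes, their past choices contain enough information to remove this effect at no first-order cost, provided those routes are well covered. A platform can therefore keep one weight per segment and answer queries by routing. It should train those weights on whole trajectories.

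Some questions remain. Our logit result assumes a Gaussian model with known scale, and it is weak when the choice set is exponentially large. We do not have a distribution-free counterpart that exploits the logit structure. The lower bounds of Theorems~\ref{thm:grid} and~\ref{thm:segonly} rely on ties or near-ties, and their size on real networks is an empirical matter that we have not studied. Finally, we assume that past routes are recorded. If only endpoints and total durations are available, as in \citet{bertsimas2019}, it would be interesting to know what accuracy is attainable in polynomial time.

\appendix
\bigskip
\noindent\textbf{\Large Appendix}

\section{Additional Technical Results}

We use three published results.
\begin{itemize}
\item \emph{Brascamp--Lieb inequality} \citep{brascamp1976}. Let $\theta$ have density proportional to $\exp(-\theta^\top Q\theta/2)g(\theta)$, where $Q\succ0$ and $g$ is log-concave. Then $\var f(\theta)\le\E[\nabla f^\top Q^{-1}\nabla f]$ for every locally Lipschitz, square-integrable $f$.
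\item \emph{Van Trees inequality} \citep{gill1995}. Give the scalar parameter of a regular model the prior density $b^{-1}\cos^2(\pi(u-u_0)/2b)$ on $[u_0-b,u_0+b]$. If the Fisher information of the data is at most $I$, the Bayes risk under squared error is at least $1/(I+\pi^2/b^2)$.
\item \emph{Moment matching} \citep[Lemma~1, with Bernstein's bound on polynomial approximation of $|u|$]{cai2011}. For every even $k\ge2$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $k$, and which satisfy $\int|u|\,d\nu_1-\int|u|\,d\nu_0\ge c/k$.
\end{itemize}

The first lemma is the core of the upper bounds. It holds for every realization of the data. Write $\|u\|^2=4M\Lambda\sum_sN_su_s^2$, and let $\Delta_i$ be the detour of calibration trip $i$.

\begin{lemma}[\textsc{One Calibration Step}]\label{lem:step}
In Definition~\ref{def:cal}, if $Y_i$ is covered and $\theta\ge0$, then
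\[
\big((w_i-\theta)^\top e_{Y_i}\big)^2+M(\gamma_i-\Delta_i)^2\le\big((\hat\theta-\theta)^\top e_{Y_i}\big)^2+M\Delta_i^2+\|w_i-\theta\|^2-\|w_{i+1}-\theta\|^2 .
\]
\end{lemma}

The second lemma bounds the terms of Theorem~\ref{thm:oracle}.

\begin{lemma}\label{lem:counts}
Under Assumption~\ref{as:model},
\begin{equation}\label{eq:R0}
R_0\le\E\big[((\hat\theta-\theta)^\top e_Y)^2\1\{\lambda(e_Y)<\infty\}\big]\le\frac{\sigma^2}{N_1}\sum_{s:\,q_s>0}\min\Big\{2,\,1+\frac3{N_1q_s}\Big\}.
\end{equation}
If $\Gamma$ is a coverage index and $\Lambda\ge2\Gamma/N_1$, then $\rho\le\sum_sq_se^{-N_1q_s/8}$. If also $N_1/\Gamma\ge a\ge8$, then $\rho\le(m_0/N_1)\,ae^{-a/8}$.
\end{lemma}

The third lemma adapts the lower bound of \citet{cai2011} for the $\ell_1$ norm. Put $H(\delta)=\sum_{j=1}^\ell\min\{\delta_j,0\}$.

\begin{lemma}\label{lem:moment}
For $\ell\ge C$ and $v>0$ there is a prior for $\delta$ on $[-\sqrt{v\log\ell},\sqrt{v\log\ell}\,]^\ell$ with the following property. Given independent observations $Z_j\sim\mathcal N(\delta_j,v)$, every estimator $\hat H$, randomized or not, satisfies
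\[
\Prob\big[\,|\hat H-H(\delta)|\ge c\,\ell\sqrt{v/\log\ell}\,\big]\ge1/3 .
\]
\end{lemma}

\section{Proofs}

We repeatedly use three facts about $\xi\sim\mathrm{Binomial}(n,q)$ with $q>0$:
\begin{equation}\label{eq:binom}
\E\frac1{\xi+1}\le\frac1{(n+1)q},\qquad
\E\frac1{(\xi+1)(\xi+2)}\le\frac1{(nq)^2},\qquad
\E\frac{\1\{\xi\ge1\}}\xi\le\frac2{nq}.
\end{equation}
The first two follow by absorbing the denominators into the binomial coefficients. The third follows from the first.

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
The posterior density of $\theta$ is proportional to $\exp(-\theta^\top Q\theta/2)$ times three factors. These are the exponential of a linear function, the indicator of the convex support of the prior, and the likelihood of the observed routes.

In case 1, ties have Lebesgue measure zero. The likelihood of $Y_i$ is therefore almost everywhere the indicator of the polyhedron $\{\theta:t(X_i,Y_i)\le t(X_i,y)\text{ for all }y\in\cY(X_i)\}$. In case 2, its logarithm is $-\beta t(X_i,Y_i)-\log\sum_ye^{-\beta t(X_i,y)}$, which is concave in $\theta$. So the Brascamp--Lieb inequality applies in both cases. The new query is independent of $\theta$ and of the data. Regarding $\Theta(X)$ as a function of $\theta$, we obtain
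\[
R(\hat\Theta^*)=\E\big[\var(\Theta(X)\mid\text{data},X)\big]\le\E\big[\nabla\Theta(X)^\top Q^{-1}\nabla\Theta(X)\big].
\]

In case 1, $\Theta(X)$ is a minimum of finitely many affine functions, and $\nabla\Theta(X)=e_Y$ almost everywhere. This gives the first inequality of the theorem.

In case 2, fix $\theta$, $X$ and the data, and let $\E_Y$ denote expectation over the choice of $Y$. Differentiation gives
\[
\nabla\Theta(X)=\E_Y[a(Y)e_Y],\qquad a(Y)=1-\beta\big(t(X,Y)-\Theta(X)\big).
\]
By Cauchy--Schwarz,
\[
\nabla\Theta(X)^\top Q^{-1}\nabla\Theta(X)\le\E_Y[a(Y)^2]\;\E_Y[e_Y^\top Q^{-1}e_Y].
\]
Let $U\ge0$ be minus the logarithm of the probability of the chosen route. It differs from $\beta t(X,Y)$ by a constant, so $\E_Y[a(Y)^2]=1+\var U$. There are at most $J$ routes, so $\Prob[U>\log J+u]\le e^{-u}$ for $u\ge0$. Thus $U$ is stochastically dominated by $\log J$ plus a standard exponential variable, and $\E U^2\le(1+\log J)^2+1$. This gives the first inequality in case 2.

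For the second inequality, let $N_s$ count traversals in all $N$ trips. Since $\Sigma_i^{-1}\succeq\sigma^{-2}I$, we have $Q\succeq\diag(N_s+1)/\max\{\sigma^2,\tau^2\}$. Given $\theta$, the count $N_s$ is $\mathrm{Binomial}(N,q_s)$ and is independent of $Y$. By \eqref{eq:binom}, $\E\sum_{s\in Y}1/(N_s+1)\le m/(N+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We drop the index $i$ and write $e=e_{Y_i}$ and $\xi=(\hat\theta-\theta)^\top e$. Since $Y_i$ is covered, $e$ is feasible in \eqref{eq:F}, so $\gamma\ge0$. Both $e$ and $x$ vanish on segments with $N_s=0$. Taking a positive part does not increase the distance to $\theta_s\ge0$. Hence
\begin{equation}\label{eq:energy}
\|w_i-\theta\|^2-\|w_{i+1}-\theta\|^2\ge2g^\top(w-\theta)-\frac1{4M\Lambda}\sum_{s:\,N_s>0}\frac{g_s^2}{N_s}.
\end{equation}
As $e_s,x_s\in[0,1]$, we have $(e_s-x_s)^2\le e_s+x_s$. It follows that
\[
\sum_{s:\,N_s>0}\frac{g_s^2}{N_s}\le2r^2\lambda(e)+2M^2\gamma^2\big(\lambda(e)+\lambda(x)\big)\le2\Lambda r^2+4\Lambda M^2\gamma^2 .
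\]
So the subtracted term in \eqref{eq:energy} is at most $r^2+M\gamma^2$.

Next, $(w-\theta)^\top e=r+\xi$. The vector $x$ is a mixture of admissible routes, so $(\theta+h)^\top x\ge\min_yt(X,y)$. Therefore
\[
(w-\theta)^\top(e-x)=\gamma-(\theta+h)^\top(e-x)\ge\gamma-\Delta .
\]
Since $\gamma\ge0$, the right side of \eqref{eq:energy} is at least
\[
2r(r+\xi)-r^2+M\big(2\gamma(\gamma-\Delta)-\gamma^2\big)=(r+\xi)^2-\xi^2+M\big((\gamma-\Delta)^2-\Delta^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We prove a slightly more general bound, which is needed for the hybrid predictor. Let $A$ be a set of queries determined by data independent of the calibration trips and of the new trip. Set $w_{i+1}=w_i$ whenever $X_i\notin A$. Put $D_A^2=\E[\Delta^2\1\{X\in A\}]$. We claim that
\begin{equation}\label{eq:gated}
\E\big[(\Tcal(X)-\Theta(X))^2\1\{X\in A\}\big]
\end{equation}
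obeys the bound of the theorem with $D_A$ in place of $D$. The theorem is the case where $A$ contains all queries.

For the new trip let $I=\1\{X\in A,\ Y\text{ covered}\}$. On $\{I=1\}$ define $\gamma(w)=(w+h(X))^\top e_Y-F_w(X)$. This is a nonnegative convex function of $w$. Put
\[
u^2=\frac1n\sum_{i=1}^n\E\big[I\,((w_i-\theta)^\top e_Y)^2\big],\qquad
v^2=\frac1n\sum_{i=1}^n\E\big[I\,(\gamma(w_i)-\Delta)^2\big].
\]
Sum Lemma~\ref{lem:step} over the trips that trigger an update, and take expectations. The first batch, $A$ and $w_i$ are jointly independent of calibration trip $i$. So that trip may be replaced by the new trip in each expectation outside the telescoping sum. This gives
\[
u^2+Mv^2\le R_0+MD_A^2+\frac1n\E\|w_1-\theta\|^2 .
\]
We have $|w_{1,s}-\theta_s|\le|\hat\theta_s-\theta_s|$. Given the queries and routes, $N_s(\hat\theta_s-\theta_s)^2$ has mean at most $\sigma^2$, and it vanishes if $q_s=0$. Hence $\E\|w_1-\theta\|^2\le4M\Lambda\sigma^2m_0$.

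On $\{I=1\}$ we have $F_{\bar w}(X)-t(X,Y)=(\bar w-\theta)^\top e_Y-\gamma(\bar w)$. By convexity, $0\le\gamma(\bar w)\le\frac1n\sum_i\gamma(w_i)$. Therefore
\[
|F_{\bar w}(X)-t(X,Y)|\le\frac1n\sum_{i=1}^n\Big(|(w_i-\theta)^\top e_Y|+|\gamma(w_i)-\Delta|\Big)+\Delta .
\]
The inequalities of Minkowski and Cauchy--Schwarz now yield
\[
\E\big[I\,(F_{\bar w}(X)-t(X,Y))^2\big]^{1/2}\le u+v+D_A\le\sqrt{(1+1/M)(u^2+Mv^2)}+D_A .
\]
Truncation at $\bar T$ does not increase this error. On uncovered trips the error is at most $\bar T$, because both $\Tcal(X)$ and $t(X,Y)$ lie in $[0,\bar T]$. Finally, $\Theta(X)$ is the mean of $t(X,Y)$ given $X$ and the data. By Jensen's inequality, \eqref{eq:gated} is at most $\E[(\Tcal(X)-t(X,Y))^2\1\{X\in A\}]$. Combining these bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
Condition on the queries and routes of the first batch, and let $y$ have finite leverage. Then $(\hat\theta-\theta)^\top e_y=\sum_i\sum_{s\in y\cap Y_i}\varepsilon_{i,s}/N_s$. This has mean zero and variance at most
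\[
\sigma^2\sum_i\sum_{s\in y\cap Y_i}N_s^{-2}=\sigma^2\lambda(e_y).
\]
So the middle term of \eqref{eq:R0} is at most $\sigma^2\sum_sq_s\E[\1\{N_s\ge1\}/N_s]$. Now apply \eqref{eq:binom}, together with $\frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)}$ for $k\ge1$.

If $N_s\ge N_1q_s/2$ for all $s\in Y$, then $\lambda(e_Y)\le2\Gamma/N_1\le\Lambda$. The Chernoff bound and a union bound give $\rho\le\sum_sq_se^{-N_1q_s/8}$. Every segment in use has $q_s\ge1/\Gamma$, and $a\mapsto ae^{-a/8}$ is decreasing on $[8,\infty)$. This gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Gamma\ge m_0\ge1$, we have $N\ge z$. For $C$ large this gives $N_1\ge(1-2z^{-1/3})N\ge N/2$. We bound the three terms of \eqref{eq:wardrop}. By Lemma~\ref{lem:counts} and $q_s\ge1/\Gamma$,
\[
\Big(1+\frac1M\Big)R_0\le\big(1+z^{-1/3}\big)\Big(1+\frac6z\Big)\frac{\sigma^2m_0}{N_1}\le\big(1+Cz^{-1/3}\big)\frac{\sigma^2m_0}N .
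\]
Since $\Lambda\le4/z$ and $n\ge Nz^{-1/3}$, the second term is at most $32z^{-1/3}\sigma^2m_0/N$. For the third, apply Lemma~\ref{lem:counts} with $a=z/2$. When $z\ge64\log(2+\bar T/\sigma)$,
\[
\bar T^2\rho\le\frac{\bar T^2m_0}N\,ze^{-z/16}\le\frac{\sigma^2m_0}N\,ze^{-z/32}\le Cz^{-1/3}\,\frac{\sigma^2m_0}N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Give the coordinates of $\theta$ independent squared cosine priors on the box. The queries and routes have the same distribution throughout the box, and the errors are independent. So the coordinates remain independent under the posterior. The Bayes risk for $t(X,y(X))$ is therefore $\sum_sq_s\E[\var(\theta_s\mid\text{data})]$. The Fisher information for $\theta_s$ is $Nq_s/\sigma^2$, and the van Trees inequality gives the first bound. The second uses $q_s\ge1/\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
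\emph{Upper bound.} For $C$ large we have $\Lambda=1\ge2\Gamma/n$. Lemma~\ref{lem:counts} with $a=n/\Gamma$ then gives $R_0\le2\sigma^2m/n$ and $\bar T^2\rho\le\sigma^2m/n$. Let $A$ be the set of queries absent from the second batch, and let $p_x$ be the probability of query $x$. Then
\[
\Prob[X\in A]=\sum_xp_x(1-p_x)^n\le\min\{1,K/n\}.
\]
By the bound on \eqref{eq:gated} with $M=\Lambda=1$, the queries in $A$ contribute at most
\[
4R_0+6B^2\min\{1,K/n\}+16\sigma^2m/n+\bar T^2\rho .
\]

Now let $x$ occur $n_x\ge1$ times in the second batch. Given the first batch and the queries of the second, the $n_x$ routes are independent draws from the route distribution of $x$. The prediction error is the sum of two averages over these routes.

The first average is that of the clipped estimate minus $t(x,Y_i)$. By Jensen's inequality, its mean square is at most that of a single term. Weighted by $p_x$ and summed over $x$, this is at most $R_0+\bar T^2\rho$.

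The second average is that of $t(x,Y_i)-\Theta(x)$. Its terms are centered and lie in an interval of length $B$, so its mean square is at most $B^2/(4n_x)$. By \eqref{eq:binom}, $\sum_xp_x\E[\1\{n_x\ge1\}/n_x]\le\min\{1,2K/n\}$.

The queries outside $A$ thus contribute at most $2(R_0+\bar T^2\rho)+B^2\min\{1,K/n\}$. In total,
\[
R(\Thyb)\le31\,\frac{\sigma^2m}n+7B^2\min\Big\{1,\frac Kn\Big\}.
\]

\emph{Lower bound.} It suffices to obtain each term on a subfamily of $\mathcal C(m,K,B)$. For the first term, take a directed path with $m$ segments, one query joining its ends, and $\theta\in[0,2\sigma]^{\cS}$. Proposition~\ref{prop:lower} gives risk at least $\sigma^2m/(N+\pi^2)$.

For the second term, let $k=\lfloor\sqrt K\rfloor$. Join $k$ origins to a vertex $a$, and join a vertex $a'$ to $k$ destinations. Connect $a$ to $a'$ by a direct segment of mean time zero, and by a two-segment route of mean time $B$. All other mean times are zero, and $h=0$. This uses $2k+3\le m$ segments. Let the $k^2$ origin-destination pairs be equally likely, and let pair $x$ take the slow route with probability $\alpha_x\in[1/4,3/4]$. Then $\sum_{s\in Y}1/q_s\le2k+8\le2m\le\Gamma$, and $\Theta(x)=B\alpha_x$. With independent Gaussian errors, the Fisher information for $\alpha_x$ is at most $16N/(3k^2)$. Independent squared cosine priors and the van Trees inequality give risk at least
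\[
\frac{B^2}{16N/(3k^2)+16\pi^2}\ge cB^2\min\Big\{1,\frac KN\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Consider the segment from $(i,j)$ to $(i+1,j)$. A trip uses it when its origin has first coordinate at most $i$, its destination has first coordinate above $i$, and its horizontal leg lies in row $j$. That row is uniform and independent of the first coordinates. Hence
\[
q_s=\frac{(i+1)(p-i)}{(p+1)^3}\in\Big[\frac p{(p+1)^3},\ \frac1{4(p+1)}\Big],
\]
and the other three directions are symmetric. Each of the two legs of a route contributes at most
\[
\sum_{i=0}^{p-1}\frac{(p+1)^3}{(i+1)(p-i)}=2(p+1)^2\sum_{j=1}^p\frac1j
\]
to $\sum_{s\in Y}1/q_s$. So $\Gamma$ is a coverage index. Since $N/(\Gamma\log p)\to\infty$, Theorem~\ref{thm:main} gives the first claim.

For large $p$, with probability at least $1/4$ the origin and destination differ by at least $k=\lceil p/4\rceil$ in both coordinates. Fix such a query. Take $k$ unit squares along the diagonal from the origin toward the destination, followed by a fixed monotone route to the destination. Each square can be crossed in two ways, and all $2^k$ resulting routes have mean time $\Theta(X)$.

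Given the past routes, the variables $\tilde\theta_s-\mu$ are independent centered Gaussians. Let $U_j$ and $U_j'$ be the estimated times of the two crossings of square $j$. The identity $\min\{U,U'\}=(U+U'-|U-U'|)/2$ gives
\[
\E[\Tplug(X)\mid X]\le\Theta(X)-\frac12\sum_{j=1}^k\E|U_j-U_j'| .
\]
Fix a segment $s$ on one of the crossings of square $j$. Since $\min_sNq_s\to\infty$, for large $p$ we have $\phi_s(N_s)\ge1/2$ and $1\le N_s\le2Nq_s\le N/p$ with probability at least $1/2$. On this event the conditional variance of $U_j-U_j'$ is at least $\sigma^2p/(4N)$. So $\E|U_j-U_j'|\ge c\sigma\sqrt{p/N}$. The squared bias at this query is therefore at least $c\sigma^2p^3/N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
By scaling, take $v=1$. Put $a=\sqrt{\log\ell}$ and $k=2\lceil4\log\ell\rceil$, and dilate the moment matching measures $\nu_0,\nu_1$ to $[-a,a]$. The prior is the equal mixture of $\nu_0^{\otimes\ell}$ and $\nu_1^{\otimes\ell}$.

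Let $\varphi$ be the standard normal density, and let $g_i=\nu_i*\varphi$. Symmetry gives $g_0\ge e^{-a^2/2}\varphi$. Expanding $g_i/\varphi$ in Hermite polynomials,
\[
\int\frac{(g_1-g_0)^2}{g_0}\le e^{a^2/2}\sum_{j>k}\frac{\big(\int u^j\,d\nu_1-\int u^j\,d\nu_0\big)^2}{j!}\le4\sqrt\ell\sum_{j>k}\Big(\frac{ea^2}j\Big)^j\le4\sqrt\ell\sum_{j>k}\Big(\frac e8\Big)^j\le4\ell^{-7}.
\]
So the $\chi^2$ divergence between the two laws of $Z$ is at most $(1+4\ell^{-7})^\ell-1$. Their total variation distance therefore tends to zero as $\ell\to\infty$.

By symmetry, $H$ has mean $-(\ell/2)\int|u|\,d\nu_i$ under $\nu_i^{\otimes\ell}$. The two means differ by $d\ge c\ell a/k\ge c\ell/\sqrt{\log\ell}$. The variances are at most $\ell a^2=o(d^2)$. So under each component, $H$ is within $d/4$ of its mean with probability $1-o(1)$. On that event, an estimate with error below $d/4$ identifies the component. No test does so with probability above $1/2+o(1)$. Hence the error is at least $d/4$ with probability $1/2-o(1)$.
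\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:segonly}]
\emph{Upper bounds.} On $\mathcal D_\ell$ we may take $\Gamma=2\ell m$ and $\bar T=4\ell\sigma$, so Theorem~\ref{thm:main} gives the claim for $\Tcal$. For the route-based average, predict $\sigma$ per segment when a query is unseen. By \eqref{eq:binom}, seen queries contribute at most $2\sigma^2(m+2\ell)/N=3\sigma^2m/N$. Unseen local queries contribute at most $\sigma^2m/N$. The long query is unseen with exponentially small probability.

\emph{A prior on $\mathcal D_\ell$.} Put $\bar n=\lceil3N/m\rceil$, and draw $\delta$ from the prior of Lemma~\ref{lem:moment} with $v=\sigma^2/\bar n$. In diamond $j$, give the first segment of the first arm mean $\sigma+\delta_j$. All other segments have mean $\sigma$. For large $N$ we have $\theta\in[0,2\sigma]^{\cS}$. Long trips take the fastest route $y=y(\delta)$, with ties broken toward the first arm. Its mean time is $2\ell\sigma+H(\delta)$.

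Let $b=1/m$. The hyperplane $\sum_sq_s=3/2-b$ meets the open cube $(b,2b)^m$. Fix a nonnegative Lipschitz function $\psi$ on $\R^m$ that vanishes outside this cube. Normalize it to be a probability density on the hyperplane, parametrized by the first $m-1$ coordinates. Draw $q$ from $\psi$, independently of $\delta$. Give the long query probability $b$, and give the local query of $s$ probability $q_s-b\,\1\{s\in y\}$. These numbers are positive and sum to one, and the resulting loads are $q$. So the instance lies in $\mathcal D_\ell$.

\emph{The counts do not reveal $y$.} Below, $m$ is fixed and $N\to\infty$. Let $L$ be the number of long trips, and put $n=N-L$. The variable $L$ is independent of $(\delta,q)$, and $|L/N-b|\le N^{-1/3}$ with probability $1-o(1)$. Condition on such an $L$ and on $\delta$.

The vector $k$ of segment counts has sum $n+2\ell L$. Given $q$, the vector $k'=k-Le_y$ is multinomial with $n$ trials and probabilities $(q-be_y)/(1-b)$. These probabilities have density
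\[
\psi_y(u)=(1-b)^{m-1}\psi\big((1-b)u+be_y\big)
\]
on the simplex. For $k'\ge0$, the Dirichlet integral gives
\[
\Prob[k\mid L,\delta]=\frac{n!}{(n+m-1)!}\,\E[\psi_y(W)],\qquad W\sim\mathrm{Dirichlet}\big((k'_s+1)_{s\in\cS}\big).
\]
Uniformly in $k'$, we have $\E|W_s-k'_s/n|=\mathcal O(n^{-1/2})$ for each $s$. Also $(1-b)L/n=b+o(1)$, so $(1-b)k'/n+be_y=(1-b)k/n+o(1)$. Since $\psi$ is Lipschitz,
\begin{equation}\label{eq:local}
\Prob[k\mid L,\delta]=\frac{n!}{(n+m-1)!}\Big[(1-b)^{m-1}\psi\big((1-b)k/n\big)+o(1)\Big],
\end{equation}
uniformly in $k$, $L$ and $\delta$.

Equation \eqref{eq:local} also holds if some $k'_s<0$. In that case the left side is zero. Moreover $(1-b)k_s/n\le b+o(1)$, so $\psi((1-b)k/n)=o(1)$.

The main term in \eqref{eq:local} does not involve $\delta$. There are $\mathcal O(n^{m-1})$ nonnegative vectors $k$ with the required sum, and the prefactor is at most $n^{-(m-1)}$. So the laws of $k$ under any two values of $\delta$ are within $o(1)$ in total variation, uniformly.

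\emph{Reduction to Lemma~\ref{lem:moment}.} Given $\delta$ and $k$, the lists of times are independent samples from $\mathcal N(\theta_s,\sigma^2)$ of sizes $k_s$. By the previous step, we may take $k$ independent of $\delta$ at a cost of $o(1)$ in total variation. All loads are at most $2/m$, so $\max_sk_s\le\bar n$ with probability $1-o(1)$. On this event the lists can be simulated from $\bar n$ observations per segment. By sufficiency, they can be simulated from independent $Z_j\sim\mathcal N(\delta_j,\sigma^2/\bar n)$.

By Lemma~\ref{lem:moment}, a segment-only predictor errs on the long query by at least $c\ell\sigma/\sqrt{\bar n\log\ell}$ with probability at least $1/3-o(1)$. This query has probability $1/m$. For large $N$ the average risk under our prior is therefore at least
\[
\frac cm\cdot\frac{\ell^2\sigma^2}{\bar n\log\ell}\ge\frac{c\,\sigma^2m^2}{N\log m}.\qedhere
\]
\end{proof}

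\begin{proof}[Proof of Proposition~\ref{prop:coverage}]
All loads lie in $[1/(2m),2/m]$, and a long route has $2\ell$ segments. So the least coverage index lies in $[\ell m,4\ell m]$. Take $\bar T=4\ell\sigma\le m\sigma$.

If the route is given, predict $\hat\theta^\top e_Y$ clipped to $[0,\bar T]$, using all $N$ trips. By \eqref{eq:R0}, the risk is at most $2\sigma^2m/N+\bar T^2\sum_sq_se^{-Nq_s}$. This is at most $C\sigma^2m/N$, since $N\ge Cm\log m$.

If the route is not given, use $\Tcal$ with $N_1=\lceil N/2\rceil$, $n=N-N_1$, $M=1$ and $\Lambda=2\Gamma/N_1$. Lemma~\ref{lem:counts} gives $\bar T^2\rho\le2m^2\sigma^2e^{-N/(32m)}\le C\sigma^2m/N$. The upper bound now follows from \eqref{eq:wardrop} and \eqref{eq:R0}.

For the lower bound put $\bar n=\lceil2N/m\rceil$. Independently on each chain, draw $\delta$ from the prior of Lemma~\ref{lem:moment} with $v=\sigma^2/\bar n$, and define $\theta$ and the long route as in the previous proof. Since $\bar n\ge\log\ell$, the instance lies in $\mathcal E$.

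Fix a chain. Consider the event that its long query does not occur in the data and that each of its local queries occurs at most $\bar n$ times. This event depends only on the queries, so it is independent of $\theta$. By the Chernoff bound, its probability is at least
\[
(1-1/N)^N-me^{-N/(3m)}\ge1/8 .
\]
On this event, the routes observed on the chain are single segments, and the other chains carry no information about its $\delta$. So the data can be simulated from independent $Z_j\sim\mathcal N(\delta_j,\sigma^2/\bar n)$. By Lemma~\ref{lem:moment}, the mean squared error on the long query of the chain is at least $c\ell^2\sigma^2/(\bar n\log\ell)$. There are $G=m/(4\ell)$ long queries, each of probability $1/N$. The risk is therefore at least
\[
\frac m{4\ell N}\cdot\frac{c\,\ell^2\sigma^2}{\bar n\log\ell}\ge\frac c{\log\ell}\cdot\frac\Gamma N\cdot\frac{\sigma^2m}N.\qedhere
\]
\end{proof}

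\end{document}
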